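\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\rk}{\operatorname{rk}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\begin{frontmatter}

\title{An approximation scheme for min-max regret scheduling of unit jobs with interval release dates, due-dates and weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Unit-length jobs must be given fixed time slots on identical parallel machines before their release dates, due-dates and weights are known. Each of these parameters ranges over an interval, and the time window of every job is assumed to be nonempty in all scenarios. A job whose slot falls outside its window counts as late. We give a polynomial time approximation scheme for minimizing the maximum regret of the weighted number of late jobs. If the bounds on the weights take a constant number of distinct values, the problem is solved exactly in polynomial time. We also determine the complexity of the case where only the weights are uncertain. Without release dates it is solvable in time $O(n^3)$ for $n$ jobs, which answers an open question. With release dates it is strongly NP-hard already on one machine.
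\end{abstract}

\end{frontmatter}

\section{Introduction}

We study the scheduling of unit-length jobs, each of which is useful only if it is executed within its time window. When all data are known, the weighted number of late jobs is minimized by a greedy algorithm, even with release dates and parallel machines. Often, however, a timetable has to be announced while only ranges are available for the moment a job becomes ready, the moment it expires, and its importance. The min-max regret criterion \cite{ky} then asks for the timetable whose largest loss, relative to what could have been done with hindsight, is the smallest.

Drwal \cite{drwal} examined this problem on a single machine with interval due-dates and known weights. He gave a polynomial time algorithm for equal weights and a mixed-integer program for arbitrary weights. He also pointed out that the complexity of the variant with interval weights was unknown, named release times and parallel machines among the extensions of practical interest, and asked which cases remain tractable.

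We show that the problem can be approximated to any fixed accuracy in polynomial time when all these features are present together, and even when the release dates are uncertain as well. The main obstacle is that regret is a difference of two quantities, and both may be far larger than the regret itself. Rounding the weights to powers of $1+\varepsilon$ therefore gives no guarantee. Instead we approximate the \emph{difference} between the regrets of two schedules, with an error that depends only on the jobs they treat differently. A second obstacle comes from release dates. Without them, the adversary is limited at each weight level by one congested initial segment of the time axis. With them, the congested slots may form an arbitrary set, which has to be chosen jointly with the schedule.

\subsection{Related Work}

The variant with interval weights, known due-dates and no release dates was studied by Kasperski \cite{kasperski}. For a common due-date it is the problem of selecting a given number of items, which Averbakh \cite{averbakh} and Conde \cite{conde} solved in polynomial time. For arbitrary due-dates, \cite{drwal} records that neither a polynomial algorithm nor a hardness proof was available.

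If only the weights are uncertain, an optimal solution for the mid-point scenario is a 2-approximation \cite{kz06}. We know of no better published ratio for our problem in that case, and of no published ratio for arbitrary weights with interval due-dates. An approximation scheme cannot follow from the matroid structure of the problem alone. Unless P${}={}$NP, there is none for the min-max regret spanning tree, even if all intervals are $[0,1]$ \cite{ltw,kz26}. Under the Unique Games Conjecture, min-max regret assignment is hard to approximate within any ratio below $4/3$ \cite{kz26}.

Uncertain release dates have been considered for the makespan criterion, for example in \cite{bkl}. There a sequence is fixed and the machine waits for each job. In our model the slots are fixed, and a job that is not ready at its slot is missed.

Several of our tools are borrowed. Lemma \ref{lem:worst} extends the worst-case scenario of \cite{drwal}, and Theorem \ref{thm:cubic} starts from the dual program used there. Lemma \ref{lem:close} is a level-by-level version of the comparison of two solutions that underlies the mid-point bound \cite{kz06}. Splitting a schedule at the slot of the job with the latest deadline is the technique of Baptiste \cite{baptiste} and of Baptiste, Chrobak and D\"urr \cite{bcd}. The shifted partitions in Section \ref{sec:ptas} follow Hochbaum and Maass \cite{hm}. Our reduction is similar in spirit to the hardness of interdiction with two partition matroids, shown by Ketkov and Prokopyev \cite{kp}.

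\subsection{Contribution of the Paper}

The nominal problem is $P|r_j,p_j=1|\sum w_jU_j$, with the number of machines being part of the input. In its \textsc{interval min-max regret} counterpart the slots are fixed in advance, and all windows are nonempty in all scenarios (see Section \ref{sec:form}). We prove the following.
\begin{enumerate}[1)]
\item With interval release dates, due-dates and weights, the problem has a deterministic polynomial time approximation scheme (Theorem \ref{thm:ptas}). This is the main result.
\item If the bounds on the weights take $K$ distinct values, the same problem is solvable exactly with $n^{O(K)}$ operations (Corollary \ref{cor:K}). In particular, the equal-weight case of \cite{drwal} stays polynomial with parallel machines and interval release dates.
\item With interval weights, known due-dates and no release dates, the problem is solvable in time $O(n^3)$ (Theorem \ref{thm:cubic}).
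\item Adding known release dates to the last case makes it strongly NP-hard on one machine (Theorem \ref{thm:hard}). Hence the scheme in 1) cannot be made fully polynomial unless P${}={}$NP.
\end{enumerate}

Section \ref{sec:form} defines the problem and writes the regret as an integral over weight thresholds. Section \ref{sec:dp} treats a fixed number of thresholds, and Section \ref{sec:ptas} builds the approximation scheme on it. Section \ref{sec:weights} contains results 3) and 4).

\section{Problem Formulation}\label{sec:form}

\subsection{Definition of Nominal Problem}

There are unit-length jobs $J=\{1,\ldots,n\}$, $n\geq2$, and $m\leq n$ identical machines. Time is divided into \emph{slots} $1,2,\ldots$, and a \emph{place} is a pair consisting of a slot and a machine. A \emph{schedule} $s$ gives each job $j$ a slot $s_j$, with at most $m$ jobs per slot. Job $j$ has a weight $w_j$ and a \emph{window} $[r_j,d_j]$ of slots. It is \emph{on-time} if $s_j\in[r_j,d_j]$, and \emph{late} otherwise. The total weight of late jobs is to be minimized or, equivalently, that of on-time jobs is to be maximized.

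A job placed before a known release date may as well be moved to the end of the schedule, so this is the usual problem with release dates. ``No release dates'' means $r_j=1$ for all $j$. We write $\ind{\cdot}$ for the indicator of a condition, and $(x)_+=\max\{x,0\}$.

\subsection{Definition of Uncertain Problem}

For every job we are given integers
$$
1\leq r_j^-\leq r_j^+\leq d_j^-\leq d_j^+,\qquad 0\leq w_j^-\leq w_j^+ .
$$
A \emph{scenario} $S$ chooses all $r_j\in[r_j^-,r_j^+]$, $d_j\in[d_j^-,d_j^+]$ and $w_j\in[w_j^-,w_j^+]$ independently. Only $\lceil r_j\rceil$ and $\lfloor d_j\rfloor$ matter, so we take the dates to be integers. Every possible window of $j$ contains the nonempty \emph{core} $C_j=[r_j^+,d_j^-]$ and is contained in $O_j=[r_j^-,d_j^+]$.

Let $\opt(S)$ be the largest on-time weight that the \emph{adversary}, who knows $S$, can achieve. The maximum regret of a schedule is
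$$
Z(s)=\max_S\Big(\opt(S)-\sum_{j\in J}w_j\ind{s_j\in[r_j,d_j]}\Big),
$$
and $Z^*$ is its minimum. Measuring late weight instead of on-time weight gives the same regret.

Moving a job $j$ toward slot $r_j^+$, without passing it, never turns it from on-time to late. This has two consequences. First, without release dates idle time is useless, so for $m=1$ and known weights we recover the problem of \cite{drwal}. Second, both we and the adversary may assume $|s_j-r_j^+|<n$, since the other jobs cannot occupy $n$ consecutive slots. We delete every slot at distance at least $n$ from all $r_j^+$, intersect the windows with the remaining slots, and renumber them. The new instance has the same form and the same $Z^*$, and its schedules keep their regrets. In Sections \ref{sec:dp} and \ref{sec:ptas} we thus use only slots $1,\ldots,H$, where $n\leq H\leq 2n^2$.

\subsection{Computation of Maximum Regret}

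It is convenient to record only how far from its core each job may be executed. A \emph{plan} $c$ gives every job a \emph{promise} $c_j$ of one of the forms below. The table also defines a window $V_j(c)$ and a weight $w_j(c)$, both depending on $c_j$ only. The promise $\infty$ stands for the whole time axis and is contained in no window.

\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
job $j$ is & promise $c_j$ & $V_j(c)$ & $w_j(c)$\\
\hline
\emph{safe} & $C_j$ & $O_j$ & $w_j^-$\\
\emph{exposed} & $[r_j^+,t]$, where $d_j^-<t\leq d_j^+$ & $[r_j^-,t-1]$ & $w_j^+$\\
\emph{exposed} & $[t,d_j^-]$, where $r_j^-\leq t<r_j^+$ & $[t+1,d_j^+]$ & $w_j^+$\\
\emph{lost} & $\infty$ & $O_j$ & $w_j^+$\\
\hline
\end{tabular}
\end{center}

A plan is \emph{feasible} if the jobs that are not lost can be given distinct places within their promises. Such an assignment is a \emph{witness}, and it can be found by bipartite matching. For any plan, feasible or not, let
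\begin{equation}\label{eq:Zc}
Z(c)=\max_S\Big(\opt(S)-\sum_{j\in J}w_j\ind{c_j\subseteq[r_j,d_j]}\Big).
\end{equation}
A schedule $s$ yields a feasible plan with the same regret: $c_j$ is the smallest interval containing $C_j$ and $s_j$ if $s_j\in O_j$, and $c_j=\infty$ otherwise. Conversely, a witness of $c$, with the lost jobs put on unused places, is a schedule with regret at most $Z(c)$. Hence it suffices to minimize $Z(c)$ over feasible plans. Let $L(c)$ be the sum of $w_j^-$ over the safe jobs.

\begin{lemma}\label{lem:worst}
Let $S(c)$ be the scenario with windows $V_j(c)$ and weights $w_j(c)$. For every plan, $Z(c)=\opt(S(c))-L(c)$.
\end{lemma}

{\em Proof.}
We have $c_j\subseteq V_j(c)$ exactly for the safe jobs, so it is enough to show that $S(c)$ attains the maximum in \eqref{eq:Zc}. Fix a scenario $S$ and a schedule $s'$ of the adversary. Job $j$ contributes
$$
w_j\big(\ind{s'_j\in[r_j,d_j]}-\ind{c_j\subseteq[r_j,d_j]}\big).
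$$
If $j$ is safe, this is at most $-w_j^-\ind{s'_j\notin O_j}$, which is its contribution in $S(c)$. If $j$ is not safe, its contribution in $S(c)$ is nonnegative. If moreover its contribution in $S$ is positive, then $c_j\not\subseteq[r_j,d_j]$, and hence $s'_j\in[r_j,d_j]\subseteq V_j(c)$. The contribution in $S(c)$ is then $w_j^+$.
\qed

\bigskip

To compare different plans within one matroid, call a pair $(j,V)$ an \emph{item} if $V$ is a possible window of job $j$. A set of items is independent if its members can be given distinct places within their windows. This is a transversal matroid without loops. By the max-flow min-cut theorem its rank function is
\begin{equation}\label{eq:rank}
\rk(A)=\min_{T\subseteq\{1,\ldots,H\}}\Big(m|T|+\big|\{(j,V)\in A: V\not\subseteq T\}\big|\Big).
\end{equation}
For nonnegative item weights $\omega$ and a \emph{threshold} $\theta\geq0$, let $A_\theta(\omega)$ be the set of items of weight greater than $\theta$. By the greedy algorithm (see \cite{schrijver}), the largest weight of an independent set is
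$$
G(\omega)=\int_0^\infty\rk A_\theta(\omega)\,d\theta .
$$
Let $\omega^c$ give weight $w_j(c)$ to each item $(j,V_j(c))$ and weight $0$ to all other items, and write $A_\theta(c)=A_\theta(\omega^c)$. Lemma \ref{lem:worst} becomes
\begin{equation}\label{eq:int}
Z(c)=G(\omega^c)-L(c)=\int_0^\infty\rho_\theta(c)\,d\theta,
\end{equation}
where
$$
\rho_\theta(c)=\rk A_\theta(c)-\big|\{j: j\text{ is safe in }c,\ w_j^->\theta\}\big| .
$$

Given plans $c$ and $c'$, a job is \emph{changed} if $c_j\neq c'_j$. A changed job is \emph{simple} if it is safe in one plan and lost in the other, and \emph{full} otherwise. Its \emph{range} is $[w_j^-,w_j^+)$ if it is simple, and $[0,w_j^+)$ if it is full. Its \emph{size} $\delta_j$ is the length of its range. Changing one job alters the weights of at most two items, each by at most $\delta_j$, and it alters $A_\theta$ only for $\theta$ in the range of that job.

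The next lemma shows that any two plans of small regret are close to each other.

\begin{lemma}\label{lem:close}
Let $c,c'$ be feasible plans and $\theta\geq0$. The number of changed jobs whose range contains $\theta$ is at most $\rho_\theta(c)+\rho_\theta(c')$. In particular $\rho_\theta(c)\geq0$, and the total size of the changed jobs is at most $Z(c)+Z(c')$.
\end{lemma}

{\em Proof.}
A witness of $c'$ shows that the items $(j,V_j(c))$ with $c'_j\subseteq V_j(c)$ are independent. Thus $\rho_\theta(c)\geq\sum_j e_j$, where
$$
e_j=\ind{c'_j\subseteq V_j(c),\ w_j(c)>\theta}-\ind{c_j=C_j,\ w_j^->\theta}.
$$
Define $e'_j$ by exchanging $c$ and $c'$. If $c_j=c'_j$, then $e_j=e'_j=0$. Otherwise we may assume by symmetry that $c'_j\not\subseteq c_j$. Then $j$ is not safe in $c'$, and the table shows that $c_j\subseteq V_j(c')$. So $e'_j=\ind{w_j^+>\theta}$. If $j$ is full, then $e_j\geq0$. If $j$ is simple, then $e_j=-\ind{w_j^->\theta}$. In both cases $e_j+e'_j$ is at least the indicator that $\theta$ lies in the range of $j$. Summing over $j$ proves the first claim. The others follow by taking $c'=c$ and by integrating over $\theta$.
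\qed

\begin{lemma}\label{lem:price}
Fix the weights of all items except one item $x$. There is a number $p\geq0$ such that raising the weight of $x$ from $\alpha$ to $\alpha'$ increases $\rk A_\theta$ by $\ind{\max\{\alpha,p\}\leq\theta<\alpha'}$. If each of the other weights is modified by at most $\beta$, then $p$ moves by at most $\beta$.
\end{lemma}

{\em Proof.}
For $\alpha\leq\theta<\alpha'$ the rank grows exactly when $A_\theta\setminus\{x\}$ does not span $x$. These sets shrink as $\theta$ grows, are right-continuous in $\theta$, and are eventually empty. Hence they fail to span $x$ exactly on a half-line $[p,\infty)$. If $\tilde\omega$ is a modification of $\omega$ as in the statement, then $A_{\theta+\beta}(\tilde\omega)\setminus\{x\}\subseteq A_\theta(\omega)\setminus\{x\}$, so $\tilde p\leq p+\beta$. By symmetry $p\leq\tilde p+\beta$.
\qed

\section{Solution Algorithm for a Fixed Number of Thresholds}\label{sec:dp}

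In this section we solve the following \emph{threshold problem}. We are given thresholds $\theta_1,\ldots,\theta_K\geq0$ and coefficients $\lambda_1,\ldots,\lambda_K\geq0$. Each job has a \emph{default} promise $P_j=[a_j,b_j]\neq\infty$ and is declared \emph{free} or \emph{restricted}. A free job has $P_j=C_j$, and all its promises are \emph{admissible}. For a restricted job only $P_j$ and $\infty$ are admissible. Each job also has a cost $\gamma_j(c_j)\in\mathbb{Q}\cup\{+\infty\}$, which depends only on whether $c_j=P_j$. The task is to minimize
$$
\sum_{k=1}^K\lambda_k\rk A_{\theta_k}(c)+\sum_{j\in J}\gamma_j(c_j)
$$
over feasible plans with admissible promises.

By \eqref{eq:rank}, we may choose sets of slots $T_1,\ldots,T_K$ together with the plan. Call a slot \emph{$k$-open} if it is not in $T_k$. Integers outside $[1,H]$ also count as $k$-open. The objective becomes
\begin{equation}\label{eq:joint}
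m\sum_{k=1}^K\lambda_k|T_k|+\sum_{j\in J}f_j(c_j),
\end{equation}
where
$$
f_j(c_j)=\gamma_j(c_j)+\sum_{k=1}^K\lambda_k\ind{w_j(c)>\theta_k\text{ and }V_j(c)\text{ contains a $k$-open slot}}.
$$
Number the jobs so that $b_1\leq\cdots\leq b_n$. Given a witness $s$, a job that is not lost is \emph{regular} if $s_j\in P_j$.

\begin{lemma}\label{lem:normal}
Some minimizer of \eqref{eq:joint} has a witness $s$ with the following properties.
\begin{enumerate}[(i)]
\item Every job $j$ that is neither lost nor regular is free and has an index $k$ for which $C_j$ contains no $k$-open slot. Either $s_j>d_j^-$ and $c_j$ ends at the first $k$-open slot after $C_j$ (the job is \emph{deferred}), or $s_j<r_j^+$ and $c_j$ starts at the last $k$-open slot before $C_j$ (the job is \emph{advanced}).
\item If $j<i$ are regular jobs and $a_j\leq s_i$, then $s_j\leq s_i$.
\end{enumerate}
\end{lemma}

{\em Proof.}
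A job that is neither lost nor regular is free and exposed. Suppose that $c_j=[r_j^+,t]$; the other case is symmetric. Let $I$ be the set of indices $k$ such that $V_j(c)=[r_j^-,t-1]$ contains no $k$-open slot. Let $t'\geq t$ be the first slot after $C_j$ that is $k$-open for some $k\in I$. If $I=\emptyset$ or $t'>d_j^+$, make the job lost. Otherwise replace its promise by $[r_j^+,t']$. The plan stays feasible, $\gamma_j$ and $w_j(c)$ are unchanged, and the new window contains no $k$-open slot for $k\in I$. Hence $f_j$ does not grow, and we obtain (i).

If (ii) fails, then $a_j\leq s_i<s_j\leq b_j\leq b_i$, so the two jobs can exchange places and stay regular. The sum of $j\cdot s_j$ over the regular jobs grows, so finitely many exchanges give (ii).
\qed

\bigskip

By (i), deferred jobs of the same index that are waiting at the same time have the same deadline, so it is enough to count them. The same is true, with time reversed, for advanced jobs.

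A \emph{label} at time $\tau\in\{0,\ldots,H\}$ contains, for each $k$:
\begin{itemize}
\item a bit telling whether $\tau$ is $k$-open;
\item integers $-1\leq x_k<\tau<y_k\leq H+1$, standing for the nearest $k$-open slots before and after $\tau$;
\item counters $q_k^+,q_k^-\in\{0,\ldots,n\}$, standing for the number of waiting deferred jobs and the number of places reserved for advanced jobs.
\end{itemize}
If $\tau\in P_j$ and $c_j$ is admissible, then $V_j(c)\cup\{\tau\}$ is an interval of slots. Therefore $f_j(c_j)$ can be computed from the label at $\tau$.

Labels are transformed by \emph{events}. A \emph{slot event} for $\tau$ leads from a label at $\tau-1$ to a label at $\tau$, whose entries we mark with bars. For each $k$ it must satisfy:
\begin{itemize}
\item $\bar x_k=\tau-1$ if $\tau-1$ is $k$-open, and $\bar x_k=x_k$ otherwise;
\item $y_k=\tau$ if $\tau$ is $k$-open, and $y_k=\bar y_k$ otherwise;
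\item $\bar q_k^+\leq q_k^+$ and $\bar q_k^-\geq q_k^-$;
\item $\bar q_k^+=q_k^-=0$ if $\tau$ is $k$-open.
\end{itemize}
Its \emph{load} is $\sum_k(q_k^+-\bar q_k^++\bar q_k^--q_k^-)$. Its cost is the sum of $m\lambda_k$ over those $k$ for which $\tau$ is not $k$-open.

A \emph{job event} for $j$ acts on a label at a time $\tau\in P_j$, and is of one of four types:
\begin{itemize}
\item \emph{lost}: the label is unchanged, and the cost is $f_j(\infty)$;
\item \emph{regular}: the label is unchanged, and the cost is the least $f_j(c_j)$ over admissible $c_j\neq\infty$;
\item \emph{deferred}, if $j$ is free and $d_j^-<y_k\leq d_j^+$: the counter $q_k^+$ grows by one, and the cost is $f_j([r_j^+,y_k])$;
\item \emph{advanced}, if $j$ is free and $r_j^-\leq x_k<r_j^+$: the counter $q_k^-$ drops by one, and the cost is $f_j([x_k,d_j^-])$.
\end{itemize}
Counters must always stay in $\{0,\ldots,n\}$.

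A \emph{state} $(i,t,t',\mu,\sigma,\sigma')$, where $0\leq i\leq n$ and $0\leq t\leq t'\leq H$, is responsible for the slots $t+1,\ldots,t'$ and for the jobs $j\leq i$ with $t<a_j\leq t'$. Here $\sigma,\sigma'$ are labels at $t,t'$, and $\mu\in\{0,\ldots,m\}$ is the number of places still available in slot $t'$. The value $F$ of a state is computed as follows. An empty minimum, and any term with $\mu=-1$, is $+\infty$.

\medskip

{\bf Algorithm A.} Apply the first rule whose condition holds.
\begin{enumerate}
\item If $t=t'$, the value is $0$ if $\sigma=\sigma'$, and $+\infty$ otherwise.
\item If $i=0$ or $b_i<t'$, consider all slot events for $t'$ that have load at most $\mu$ and lead from some $\sigma''$ to $\sigma'$. Minimize the cost of the event plus $F(i,t,t'-1,m,\sigma,\sigma'')$.
\item If $a_i\notin(t,t']$, the value is $F(i-1,t,t',\mu,\sigma,\sigma')$.
\item Otherwise $t'\in P_i$. Take the least of the following values.
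\begin{enumerate}
\item For a non-regular event for job $i$ leading from some $\sigma''$ to $\sigma'$: its cost plus $F(i-1,t,t',\mu,\sigma,\sigma'')$.
\item For a slot $\tau\in[a_i,t']$, given to job $i$, and a label $\sigma''$ at $\tau$: the cost of the regular event for $i$ on $\sigma'$, plus
$$
F(i-1,t,\tau,\mu_\tau-1,\sigma,\sigma'')+F(i-1,\tau,t',\mu,\sigma'',\sigma'),
$$
where $\mu_\tau=m$ for $\tau<t'$, and $\mu_{t'}=\mu$.
\end{enumerate}
\end{enumerate}
Return the least $F(n,0,H,m,\sigma,\sigma')$ over labels $\sigma,\sigma'$ with all counters zero.

\begin{theorem}\label{thm:dp}
Algorithm A solves the threshold problem with $n^{O(K)}$ arithmetic operations.
\end{theorem}

{\em Proof.}
There are $n^{O(K)}$ labels and states, and every recursive call decreases $i+t'-t$. This gives the bound on the number of operations.

First we turn a finite returned value into a solution of that cost. Unfolding the recursion gives a sequence of events, each starting from the label at which the previous one ends. It contains one event for each slot, in increasing order, and one for each job. No job is skipped in rule 2, because there $a_j\leq b_j<t'$ for all $j\leq i$. The bits define sets $T_k$. The first two conditions on slot events force $x_k$ and $y_k$ to be the nearest $k$-open slots within $[1,H]$, or to lie outside this interval if there is no such slot. Hence the total cost equals \eqref{eq:joint} for the promises named in the job events.

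It remains to build a witness. A regular job gets the slot chosen in rule 4(b). It lies in $P_j$, and so in every admissible promise. Regard $q_k^+$ as a queue of deferred jobs: a slot event executes as many of them as the counter drops. The queue is emptied at each $k$-open slot, so a job that joins at $\tau\in C_j$ is executed in $(\tau,y_k]$. Regard $q_k^-$ as a stock of places: a slot event reserves as many places in its slot as the counter grows, and an advanced job takes one from the stock. The stock is empty just before each $k$-open slot, so a job served at $\tau\in C_j$ gets a place in $[x_k,\tau]$. Thus all promises are kept. The parameter $\mu$ ensures that in each slot the load plus the number of regular jobs is at most $m$.

Conversely, take the solution of Lemma \ref{lem:normal} and follow the recursion, ignoring the counters for the moment. Use the bits and the numbers $x_k,y_k$ given by its sets $T_k$. In rule 4 use the actual type and index of job $i$, with $\tau=s_i$ if it is regular. This is possible because every regular job of a state has its slot at or before $t'$. Rule 2 preserves this property since $s_j\leq b_j<t'$, and rule 4(b) preserves it by (ii).

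We obtain a sequence of events in which the event of job $j$ occurs at a time in $P_j$. Between consecutive events, let $q_k^+$ count the deferred jobs $j$ of index $k$ for which the job event has occurred but the event of slot $s_j$ has not. Let $q_k^-$ count the advanced jobs $j$ of index $k$ for which the event of slot $s_j$ has occurred but the job event has not. By (i), for such a job no $k$-open slot lies in $C_j$ or strictly between $C_j$ and $s_j$, and its job event names exactly the promise $c_j$. So all events are valid. The load of a slot event is the number of non-regular jobs in that slot, which is at most $\mu$. The returned value is therefore at most the minimum of \eqref{eq:joint}.
\qed

\begin{corollary}\label{cor:K}
If the numbers $w_j^-,w_j^+$ take at most $K$ distinct values, a schedule of minimum maximum regret can be found with $n^{O(K)}$ arithmetic operations.
\end{corollary}

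{\em Proof.}
The set $A_\theta(c)$ changes only at these values, so $G(\omega^c)$ is a nonnegative combination of at most $K$ ranks, with thresholds and coefficients independent of $c$. Make all jobs free, let $\gamma_j(c_j)=-w_j^-\ind{c_j=C_j}$, and use \eqref{eq:int}.
\qed

\section{Approximation Scheme for the General Case}\label{sec:ptas}

The scheme is a local search over exponentially large neighborhoods, each explored by Algorithm A. Until the proof of Theorem \ref{thm:ptas} we assume $w_j^-<w_j^+$ for all $j$, so that all sizes are positive. Fix $\eta\in(0,1/5]$ and let $R=\lceil e^{10/\eta}\rceil$.

\subsection{Neighborhoods}

Let $c$ be a feasible plan. A neighborhood of $c$ is specified by a number $\delta>0$, a \emph{band} of thresholds $B=[\nu,\nu+4R^2\delta)$, and a set of free jobs. Each job $i$ gives rise to three neighborhoods:
\begin{itemize}
\item one of the \emph{first kind}, with $\delta=w_i^+-w_i^-$, $\nu=(w_i^--2R^2\delta)_+$, and no free jobs;
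\item two of the \emph{second kind}, with $\delta=w_i^+-w_i^-$ or $\delta=w_i^+$, with $\nu=0$, and in which job $j$ is free if $\delta/R\leq w_j^+\leq4R^2\delta$.
\end{itemize}
The default promise of a restricted job is $c_j$, or $C_j$ if the job is lost in $c$. The neighborhood consists of the feasible plans $c'$ with admissible promises such that every job changed between $c$ and $c'$ has its range in $B$. For free jobs the last condition always holds. Let $N(c')$ be the number of changed jobs.

\begin{lemma}\label{lem:search}
For each neighborhood one can find, with $n^{O(R^4)}$ operations, a feasible plan $\tilde c$ such that every $c'$ in the neighborhood satisfies
$$
Z(\tilde c)\leq Z(c')+\frac{8\delta}{R^2}N(c')+E .
$$
Here $E=0$ for the first kind, and $E=\frac8R\int_{\delta/(2R)}^{\delta/R}\rho_\theta(c)\,d\theta$ for the second kind.
\end{lemma}

{\em Proof.}
Let $h=\delta/R^2$ and $\theta_k=\nu+(k-1)h$ for $k=1,\ldots,4R^4$. Put
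$$
Y(c')=h\sum_{k=1}^{4R^4}\big(\rk A_{\theta_k}(c')-\rk A_{\theta_k}(c)\big)-L(c')+L(c).
$$
Pass from $\omega^c$ to $\omega^{c'}$ one item at a time. By Lemma \ref{lem:price}, the function $\theta\mapsto\rk A_\theta(c')-\rk A_\theta(c)$ is a signed sum of at most $2N(c')$ indicators of subintervals of $B$. The length of such an interval differs by at most $h$ from $h$ times the number of points $\theta_k$ in it. Hence
\begin{equation}\label{eq:quad}
|Z(c')-Z(c)-Y(c')|\leq2hN(c').
\end{equation}

We cannot give $Y+2hN$ to Algorithm A, because its job costs do not distinguish two non-default promises. We therefore bound $N$ by means of one more threshold. Let $N_1(c')$ count the jobs for which exactly one of $c_j,c'_j$ is the default. For the first kind let $\hat N=N_1$, which equals $N$. For the second kind choose $\theta_0\in[\delta/(2R),\delta/R)$ minimizing the step function $\rho_\theta(c)$, and let
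$$
\hat N(c')=N_1(c')+\rho_{\theta_0}(c)+\rho_{\theta_0}(c').
$$
A changed job not counted by $N_1$ is free and is safe in neither plan. Its range $[0,w_j^+)$ thus contains $\theta_0$, and Lemma \ref{lem:close} gives $N\leq\hat N$. Changing one job alters $\rho_{\theta_0}$ by at most $2$, so $\hat N\leq3N+2\rho_{\theta_0}(c)$. The choice of $\theta_0$ gives $4h\rho_{\theta_0}(c)\leq E$. For both kinds, then,
$$
N\leq\hat N,\qquad 2h\hat N\leq6hN+E .
$$

Up to an additive constant, minimizing $Y+2h\hat N$ over the neighborhood is a threshold problem with at most $4R^4+1$ thresholds. Indeed, whether a job is safe is determined by whether it has its default promise, and a forbidden change of a restricted job is given cost $+\infty$. Let $\tilde c$ be a minimizer. By \eqref{eq:quad},
\begin{align*}
Z(\tilde c)-Z(c)&\leq Y(\tilde c)+2h\hat N(\tilde c)\leq Y(c')+2h\hat N(c')\\
&\leq Z(c')-Z(c)+8hN(c')+E,
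\end{align*}
as claimed.
\qed

\subsection{Existence of an Improving Neighborhood}

A \emph{dominant swap} in a feasible plan makes a lost job $j$ safe and makes a job $j'$ lost, where $j'$ was not lost before, $w_j^->w_{j'}^+$, and the resulting plan is feasible. By \eqref{eq:Zc} it strictly decreases $Z$. A feasible plan without a dominant swap is \emph{stable}. Every optimal plan is stable. Any feasible plan becomes stable after at most $n^2$ dominant swaps: if the jobs are ordered by $w_j^+$, each swap increases the sum of the positions of the jobs that are not lost.

\begin{lemma}\label{lem:improve}
Let $c$ be a stable plan. There is a list of at most $n$ of its neighborhoods, possibly with repetitions, whose plans $\tilde c$ from Lemma \ref{lem:search} satisfy
$$
\sum\big(Z(\tilde c)-Z(c)\big)\leq(1+\eta)Z^*-(1-\eta)Z(c).
$$
\end{lemma}

{\em Proof.}
Let $c^*$ be an optimal plan. Throughout the proof, the words changed, simple, full, range and size refer to the pair $c,c^*$. By Lemma \ref{lem:close}, the total size $D$ of the changed jobs is at most $Z(c)+Z^*$. We split the passage from $c$ to $c^*$ into moves that are separately feasible and have nearly additive effects.

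\medskip
\emph{Step 1: links.}
Fix witnesses $s$ of $c$ and $s^*$ of $c^*$. Draw an arc from $j$ to $j'$ if the place of $j$ in $s^*$ is the place of $j'$ in $s$. The arcs form disjoint paths and cycles. For distinct changed jobs, there is a \emph{link} $j\to j'$ if the arcs lead from $j$ to $j'$ through unchanged jobs only. The links also form disjoint paths and cycles. They have the following exchange property.

\begin{itemize}
\item[($*$)] Let $X,X'$ be disjoint sets of changed jobs such that every link starting in $X$ ends in $X\cup X'$. Then the plan equal to $c^*$ on $X$, to $\infty$ on $X'$, and to $c$ elsewhere is feasible.
\end{itemize}

To see this, start from $s$ and remove the jobs of $X\cup X'$. Remove also the unchanged jobs reached from $X$ by arcs through unchanged jobs. Now give each removed job outside $X'$ its place in $s^*$, if it has one. The previous holder of that place, if any, has been removed. So we get a witness.

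A simple job has a place in only one of the witnesses, so it lies on at most one link. Moreover,
\begin{equation}\label{eq:touch}
w_j^-\leq w_{j'}^+\quad\text{if $j$ is simple and linked with $j'$ in either direction.}
\end{equation}
Indeed, if $j\to j'$, then $j$ is lost in $c$ and safe in $c^*$. If \eqref{eq:touch} failed, ($*$) with $X=\{j\}$ and $X'=\{j'\}$ would give a dominant swap in $c$. If $j'\to j$, the same argument applies to $c^*$, with all arcs reversed.

\medskip
\emph{Step 2: levels and pieces.}
Choose $\xi$ uniformly at random in $[0,1)$, and let $\beta_\ell=R^{\ell+\xi}$ for $\ell\in\mathbb{Z}$. A changed job $j$ has \emph{level} $\ell(j)=\ell$ if $\beta_\ell\leq\delta_j<\beta_{\ell+1}$. Let $\Phi=\sum_j\beta_{\ell(j)}$, summed over the changed jobs. As $\log_R(\delta_j/\beta_{\ell(j)})$ is uniform in $[0,1)$,
\begin{equation}\label{eq:phi}
\mathbb{E}\,\Phi=D\int_0^1R^{-x}dx\leq\frac{D}{\ln R}.
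\end{equation}

Let $Q$ be the set of full jobs that are linked, in either direction, with a job of a higher level. Let $c^\circ$ be $c^*$ with all jobs of $Q$ made lost. If $j\in Q$ is linked with the higher-level job $j'$, then $w_j^+=\delta_j<\beta_{\ell(j')}$. Each $j'$ is used in this way at most twice. By \eqref{eq:Zc},
\begin{equation}\label{eq:drop}
Z(c^\circ)\leq Z^*+\sum_{j\in Q}w_j^+\leq Z^*+2\Phi .
\end{equation}

Delete all links that start in $Q$, and call the connected components of the changed jobs under the remaining links \emph{pieces}. The level of a piece is the highest level of its jobs. Its \emph{span} is the smallest interval containing their ranges. A piece of level $\ell$ has these properties:
\begin{enumerate}[(a)]
\item at most two of its jobs have a level below $\ell$, and all its full jobs outside $Q$ have level $\ell$;
\item its span is shorter than $2\beta_{\ell+1}$.
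\end{enumerate}
For (a), note that a full job outside $Q$ has a level at least that of each neighbor. This settles pieces with one or two jobs. In a larger piece, every job with both an incoming and an outgoing link is full and outside $Q$. These inner jobs therefore have a common level. The at most two remaining jobs do not exceed it, and they attain it if they are full and outside $Q$.

For (b), suppose first that the piece contains a full job. Then each of its simple jobs is linked with one of its full jobs. By \eqref{eq:touch}, every job of the piece has $w_j^+<2\beta_{\ell+1}$. Otherwise the piece consists of one simple job, or of two simple jobs whose ranges have intersecting closures by \eqref{eq:touch}. Each range is shorter than $\beta_{\ell+1}$, and (b) follows.

\medskip
\emph{Step 3: groups.}
For each level $\ell$, partition the real line into half-open \emph{cells} of length $\beta_{\ell+2}$, with a uniformly random offset. A \emph{group} of level $\ell$ is the union of all pieces of level $\ell$ whose spans start in the same cell. There are at most $n$ nonempty groups. For a group $g$ of level $\ell$ write $\beta(g)=\beta_\ell$. By (a),
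\begin{equation}\label{eq:count}
\sum_g|g|\,\beta(g)\leq3\Phi .
\end{equation}

Let $c^g$ equal $c^\circ$ on $g$ and $c$ elsewhere. It is feasible by ($*$), with $X=g\setminus Q$ and $X'=g\cap Q$. We claim that it belongs to a neighborhood of $c$. Choose a job $i\in g$ of level $\ell$ and let $\delta(g)=\delta_i\in[\beta_\ell,\beta_{\ell+1})$. By (b), all ranges of jobs of $g$ lie in an interval of length
$$
\beta_{\ell+2}+2\beta_{\ell+1}\leq2R^2\delta(g).
$$
If $g$ has no full job, then $c^g$ lies in the neighborhood of the first kind of job $i$. Otherwise this interval can be taken to start at $0$, and we use the neighborhood of the second kind with $\delta=\delta(g)$. By (a), a full job $j\in g\setminus Q$ has $\delta(g)/R<w_j^+<R\delta(g)$, so it is free. Every other job of $g$ either switches between safe and lost, or is lost in $c^g$. This is admissible and affects only thresholds in its range. The claim follows.

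All spans of pieces with a full job start at $0$. Thus at most one group of each level uses a neighborhood of the second kind.

Call a changed job \emph{critical} if its range meets the range of a job in another group, of the same level as its own group. Let $\Gamma$ be the total size of the critical jobs. If a job in a piece of level $\ell$ is critical, then by (b) a cell boundary lies within distance $2\beta_{\ell+1}$ of the start of the span of that piece. For fixed $\xi$ this has probability at most $4/R$. Hence
\begin{equation}\label{eq:gamma}
\mathbb{E}\,\Gamma\leq4D/R .
\end{equation}

\medskip
\emph{Step 4: the groups act almost independently.}
We show that
\begin{equation}\label{eq:add}
\sum_g\big(Z(c^g)-Z(c)\big)\leq Z(c^\circ)-Z(c)+6\Phi+2\Gamma .
\end{equation}
The term $L$ in \eqref{eq:int} is additive over jobs, so only $G$ matters. Pass from $\omega^c$ to $\omega^{c^\circ}$ group by group, in order of nondecreasing level, and within a group one item at a time. The increments of $G$ add up to $G(\omega^{c^\circ})-G(\omega^c)$. If the steps of a group $g$ are instead made with all earlier groups undone, their increments add up to $G(\omega^{c^g})-G(\omega^c)$.

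Consider one step, concerning an item of a job $j\in g$, and undo the earlier groups in two stages. Undoing the groups of lower levels modifies every item weight by less than $\beta(g)$. By Lemma \ref{lem:price}, this alters the increment by at most $\beta(g)$. Next undo the earlier groups of the same level. The increment depends only on the sets $A_\theta$ with $\theta$ in the range of $j$, so it is unaffected unless $j$ is critical. If $j$ is critical, it is altered by at most $\delta_j$, because it always lies in $[0,\delta_j]$ or always lies in $[-\delta_j,0]$. There are at most two steps per job, so \eqref{eq:add} follows from \eqref{eq:count}.

\medskip
\emph{Step 5: summing the errors.}
Let $\tilde c^g$ be the plan that Lemma \ref{lem:search} returns for the neighborhood chosen for $g$, and let $E_g$ be the corresponding term $E$. Since $\delta(g)<R\beta(g)$,
$$
Z(\tilde c^g)\leq Z(c^g)+\frac{8}{R}|g|\,\beta(g)+E_g .
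$$
By \eqref{eq:count}, the middle terms add up to at most $24\Phi/R\leq\Phi$. A threshold $\theta$ occurs in the integral $E_g$ only if $\delta(g)\in[R\theta,2R\theta]$. This is possible for at most two levels, and each level has at most one group of the second kind. As $\rho_\theta(c)\geq0$, we get $\sum_gE_g\leq16Z(c)/R$. With \eqref{eq:drop} and \eqref{eq:add} this yields
$$
\sum_g\big(Z(\tilde c^g)-Z(c)\big)\leq Z^*-Z(c)+9\Phi+2\Gamma+\frac{16}{R}Z(c).
$$
By \eqref{eq:phi} and \eqref{eq:gamma}, for some outcome of the random choices the last three terms add up to at most
$$
\Big(\frac{9}{\ln R}+\frac{24}{R}\Big)\big(Z(c)+Z^*\big)\leq\frac{10}{\ln R}\big(Z(c)+Z^*\big)\leq\eta\big(Z(c)+Z^*\big).
$$
This proves the lemma.
\qed

\subsection{The Algorithm}

The random choices above serve only the analysis; the algorithm tries all neighborhoods. Let $W=\sum_jw_j^+$.

\medskip

{\bf Algorithm B.}
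\begin{enumerate}
\item Let $c$ be the plan in which all jobs are lost.
\item Repeat $\lceil2n\ln W\rceil$ times:
\begin{enumerate}
\item Apply dominant swaps until $c$ is stable.
\item Compute the plan $\tilde c$ of Lemma \ref{lem:search} for each of the $3n$ neighborhoods of $c$.
\item Replace $c$ by a plan with the least $Z$ among these plans and $c$ itself.
\end{enumerate}
\item Return a witness of $c$, with the lost jobs put on unused places.
\end{enumerate}

\begin{theorem}\label{thm:ptas}
Consider \textsc{interval min-max regret} $P|r_j,p_j=1|\sum w_jU_j$ as defined in Section \ref{sec:form}, with interval release dates, due-dates and weights, and with $r_j^+\leq d_j^-$ for all jobs. For every $\varepsilon\in(0,1]$, a schedule $s$ with $Z(s)\leq(1+\varepsilon)Z^*$ can be found deterministically in time $n^{2^{O(1/\varepsilon)}}$ times a polynomial in the input length.
\end{theorem}

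{\em Proof.}
Let $\eta=\varepsilon/5$ and $\kappa=(1+\eta)/(1-\eta)\leq1+\varepsilon/2$. Suppose first that $w_j^-<w_j^+$ for all $j$. The right-hand side in Lemma \ref{lem:improve} equals $-(1-\eta)(Z(c)-\kappa Z^*)$. So, while $Z(c)-\kappa Z^*$ is positive, step 2(c) multiplies it by at most $1-1/(2n)$. No step increases $Z(c)$, and initially $Z(c)\leq W$. Hence Algorithm B ends with $Z(c)\leq\kappa Z^*+1$.

For an arbitrary instance let $M=\lceil7n/\varepsilon\rceil$, and run Algorithm B with the weight intervals $[Mw_j^-,Mw_j^++1]$. By Lemma \ref{lem:worst}, the new regret of any plan $c$ lies between $MZ(c)$ and $MZ(c)+n$. The final plan thus satisfies $MZ(c)\leq\kappa(MZ^*+n)+1$, which gives
$$
Z(c)<(1+\varepsilon/2)Z^*+\varepsilon/2 .
$$
Regrets are integers by Lemma \ref{lem:worst}. If $Z^*\geq1$, then $Z(c)\leq(1+\varepsilon)Z^*$. If $Z^*=0$, then $Z(c)=0$.

The number of rounds is polynomial, and so is the length of all numbers used. Finding dominant swaps and evaluating $Z$ are matching problems. Each neighborhood takes $n^{O(R^4)}$ operations, where $R=2^{O(1/\varepsilon)}$.
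\qed

\section{Complexity When Only Weights Are Uncertain}\label{sec:weights}

If all windows are known, no job is exposed. A feasible plan is then just a set $X$ of jobs that can be on-time together. Let $w^X$ equal $w_j^-$ on $X$ and $w_j^+$ elsewhere. By Lemma \ref{lem:worst},
\begin{equation}\label{eq:ZX}
Z(X)=\opt(w^X)-\sum_{j\in X}w_j^- .
\end{equation}

\begin{theorem}\label{thm:cubic}
With interval weights, known due-dates and no release dates, a schedule of minimum maximum regret on $m$ identical machines can be found with $O(n^3)$ arithmetic operations.
\end{theorem}

{\em Proof.}
Let $d_1\leq\cdots\leq d_n$ and $d_0=0$. A set $X$ is feasible if and only if $|X\cap\{1,\ldots,k\}|\leq md_k$ for all $k$. These constraints have a totally unimodular matrix. Dualize them as in \cite{drwal}, and let $p_k$ be the sum of the multipliers of constraints $k,\ldots,n$. This gives
$$
\opt(w^X)=\min_{p_1\geq\cdots\geq p_n\geq0}\ \sum_{k=1}^n\Big(m(d_k-d_{k-1})p_k+(w^X_k-p_k)_+\Big).
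$$
The minimum is attained with all $p_k$ in $\Pi=\{0\}\cup\{w_j^-,w_j^+:j\in J\}$. Indeed, if an optimal vector uses a value outside $\Pi$, move all coordinates with this value together. The objective is locally affine in this move, hence constant. We can lower these coordinates until they reach another coordinate or a point of $\Pi$, which reduces the number of distinct values outside $\Pi$.

By \eqref{eq:ZX}, $Z^*$ is thus a joint minimum over $X$ and $p\in\Pi^n$. Job $k$ contributes $m(d_k-d_{k-1})p_k$, plus $-\min\{w_k^-,p_k\}$ if $k\in X$, or plus $(w_k^+-p_k)_+$ if $k\notin X$. For $p\in\Pi$ let $F_k(q,p)$ be the least total contribution of jobs $1,\ldots,k$ when exactly $q$ of them are in $X$, the first $k$ constraints hold, and $p_1\geq\cdots\geq p_k\geq p$. We have $F_0(0,p)=0$, and $F_k(q,p)=+\infty$ unless $0\leq q\leq\min\{k,md_k\}$. In the remaining cases
\begin{align*}
F_k(q,p)=\min_{p'\in\Pi,\ p'\geq p}\Big(m(d_k-d_{k-1})p'+\min\big\{&F_{k-1}(q,p')+(w_k^+-p')_+,\\
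&F_{k-1}(q-1,p')-\min\{w_k^-,p'\}\big\}\Big).
\end{align*}
For fixed $k$ and $q$, one pass through $\Pi$ in decreasing order computes all these values in time $O(n)$. Finally, $Z^*=\min_qF_n(q,0)$, and $X$ is recovered by backtracking.
\qed

\begin{theorem}\label{thm:hard}
With interval weights and known release dates and due-dates, the problem is strongly NP-hard for $m=1$. It has no fully polynomial time approximation scheme unless P${}={}$NP.
\end{theorem}

{\em Proof.}
We reduce from \textsc{vertex cover} \cite{karp}. Let the graph have vertices $1,\ldots,N$ and edges $1,\ldots,M$. Put
$$
C=N+1,\qquad u_v=CM+N-v,\qquad U=CM+2N+1 .
$$
Create the following jobs:
\begin{itemize}
\item for each edge $e$, two \emph{twins} with window $[e,e]$ and weight interval $[0,U]$;
\item for each vertex $v$, a \emph{guard} with window $[M+v,M+v]$ and weight interval $[u_v,U]$;
\item for each edge $e$ and each of its ends $v$, a job $(v,e)$ with window $[e,M+v]$ and weight interval $[Ce,u_v+1]$.
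\end{itemize}
Let $X$ be feasible, and let $\Lambda(X)$ be the set of vertices $v$ such that some job $(v,e)$ is not in $X$.

We compute $\opt(w^X)$ slot by slot. At least one twin of $e$ is outside $X$, so the adversary can earn the largest weight $U$ in slot $e$. Slot $M+v$ can hold the guard of $v$ or a job $(v',e)$ with $v'\geq v$. The latter has weight at most $u_v$ if $v'>v$ or if it belongs to $X$. So the best weight for this slot is $U$ if the guard is outside $X$, and $u_v+\ind{v\in\Lambda(X)}$ otherwise. It is attained by the guard of $v$ or by a job $(v,e)$. These best jobs are distinct for distinct slots, so $\opt(w^X)$ is the sum of their weights.

Now consider a witness of $X$. Slot $M+v$ contributes at most $u_v$ to $\sum_{j\in X}w_j^-$. Slot $e$ contributes $Ce$ if it holds a job $(v,e)$, and at most $C(e-1)$ otherwise. Let $Z_0=MU-CM(M+1)/2$. If a guard is missing from $X$, or some slot $e$ does not hold a job $(v,e)$, then \eqref{eq:ZX} gives $Z(X)\geq Z_0+N+1$. Otherwise $X$ consists of all guards and exactly one job $(v,e)$ for each edge. Then $Z(X)=Z_0+|\Lambda(X)|$, and $\Lambda(X)$ is a vertex cover.

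Conversely, given a vertex cover, choose for each edge an end in the cover, and put the job of the other end into $X$, together with all guards. This set is feasible, and $\Lambda(X)$ is contained in the cover. Hence $Z^*-Z_0$ is the minimum size of a vertex cover. All numbers, including the integer $Z^*$, are polynomially bounded, which gives both claims.
\qed

\section{Conclusions}\label{sec:conclusions}

For unit jobs with fixed slots and nonempty windows, the maximum regret of the weighted number of late jobs can be minimized within any fixed ratio greater than one in polynomial time. This holds on identical parallel machines, with release dates, due-dates and weights all given by intervals. When only the weights are uncertain, the problem is polynomial without release dates and strongly NP-hard with them.

Unless P${}={}$NP, the guarantee cannot be extended to arbitrary processing times or to precedence constraints. The nominal problems are then NP-hard \cite{karp,lrk}, and on an instance without uncertainty any approximation of the regret must be an optimal schedule.

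The running time of Algorithm B makes it a theoretical result, and we have not tested it computationally. We do not know whether the general model admits a scheme whose exponent is independent of $\varepsilon$. Our hardness proof uses release dates and interval weights, so it does not address the conjecture of \cite{drwal} that interval due-dates with known weights already make the problem NP-hard.

\end{document}
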